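\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\bM}{\mathbf M}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gal}{Gal}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\begin{document}

\title{Retrial queues with three or more servers:\\
sum-product formulas exist only at isolated parameter values}
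\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the ergodic $M/M/c$ retrial queue with arrival rate $\lambda$, service rate $1$, and retrial rate $\alpha+n\nu$ when $n\geq1$ customers are in the orbit ($\alpha\geq0$, $\nu>0$). For $c\leq2$ its stationary distribution is given by a product formula. We prove that for every $c\geq3$ no such formula exists unless $(\lambda,\nu)$ belongs to a discrete set of algebraic points. Outside this set the stationary probabilities are not Liouvillian: they cannot be built from hypergeometric terms by ring operations, shifts, indefinite summation and interlacing. Their shortest linear recurrence with polynomial coefficients has order $\lceil c/2\rceil$, and their generating functions are not Liouvillian either. If in addition $c\geq4$, or $c=3$ and an explicit non-resonance condition holds, then the generating functions cannot be built from generalized hypergeometric functions with algebraic arguments, even with the help of quadratures and of second order linear differential equations.

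Exceptional points do occur. For $c=3$ and $\alpha=0$ we find infinitely many pairs $(\lambda,\nu)$ with a product formula.
\end{abstract}
{\it MSC2020-classification}: 60K25 (Primary), 60J27, 34M15, 39A06 (Secondary)

\section{Introduction}\label{sect:intro}
A birth-death process which interacts with a random environment rarely has an explicit stationary distribution. The alternating birth-death processes of Daduna \cite{Dad20} are an exception. Their environment has one state in which the population can grow and one in which it can shrink, and a cut between neighbouring levels leads to a product formula for arbitrary rates. The first example in \cite{Dad20} is the single-server retrial queue. There the population is the orbit of blocked customers and the environment is the server.

Telephone exchanges and call centers have many servers. With $c$ servers the orbit still alternates: it can grow only while all servers are busy, and it can shrink only while some server is idle. But the second regime now consists of $c$ environment states. The model goes back at least to Cohen \cite{Coh57}, and finding its stationary distribution is a central problem in the theory of retrial queues, see the monographs \cite{FT97,AG08} and the survey \cite{Phu19}.

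For $c=2$ there is still a product formula, and the generating functions are Gauss hypergeometric functions, see Hanschke \cite{Han87}. For $c\geq3$ the known representations involve limiting procedures. G\'omez-Corral and Ramalhoto \cite{GR99} treat $c=3$. Phung-Duc, Masuyama, Kasahara and Takahashi \cite{PMKT09} obtain three-term recurrences and continued fractions for $c=3,4$. Pearce \cite{Pea89} uses extended continued fractions for general $c$. Closest to our approach are Avram, Matei and Zhao \cite{AMZ14}, who review the history and write the equations for the generating functions as a differential system of Okubo type. To our knowledge it has not been decided whether explicit formulas for $c\geq3$ are impossible or have merely not been found.

We decide this question for the standard notions of a solution in finite terms. Let $\lambda<c$ be the arrival rate, $1$ the service rate, and $\alpha+n\nu$ the retrial rate, with $\alpha\geq0$ and $\nu>0$. For every $c\geq3$ we construct a set $\cE_c$ of pairs $(\lambda,\nu)$. Its points have algebraic coordinates, and for each $\varepsilon>0$ only finitely many of them satisfy $\nu\geq\varepsilon$. Our results are the following.
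\begin{itemize}
\item Outside $\cE_c$ the stationary probabilities are not given by nested indefinite sums of products of rational functions. Their shortest recurrence with polynomial coefficients has order $\lceil c/2\rceil$ (Theorem \ref{thm:sequence}).
\item Outside $\cE_c$ the differential system for the generating functions has an irreducible factor of rank $c'\in\{c-1,c\}$ whose Galois group contains $SL_{c'}(\C)$ (Theorem \ref{thm:galois}). The generating functions are not Liouvillian. For $c\geq4$, and for $c=3$ under a non-resonance condition, they have no closed form in terms of functions ${}_pF_q$ with algebraic arguments (Theorem \ref{thm:function}).
\item The exceptional set cannot be omitted. For $c=3$ and $\alpha=0$ infinitely many pairs $(\lambda,\nu)$ admit a product formula (Theorem \ref{thm:example}). These solutions appear to be new. In the simplest of them the arrival, service and retrial rates are in the ratio $15:28:2$.
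\end{itemize}
We do not determine $\cE_c$ explicitly, and we do not know whether product formulas occur for some $c\geq4$. Definite sums and integrals and infinite continued fractions do not count as closed forms here.

Galois theory has been used to classify quarter plane walks \cite{DHRS18} and reflected Brownian motion \cite{BEFHR21}. Our general tools are due to Hendriks and Singer \cite{HS99}, Singer \cite{Sin85}, Beukers and Heckman \cite{BH89}, and Katz \cite{Kat90}. To apply them we need irreducibility of the balance equations. A comparison of local exponents gives this only outside countably many curves in the parameter plane. The main step of the paper removes these curves. We follow each of them through complex parameter values to a point with $\nu=0$. At such a point, reducibility would force a partial sum of eigenvalues of a tridiagonal matrix pencil to be an affine function, and this can be tested explicitly.

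\medskip
\textbf{Structure of the paper.} In Section \ref{sect:model} we describe the queue and its balance equations. Section \ref{sect:irred} contains the irreducibility result and the definition of $\cE_c$. The stationary probabilities and the solvable three-server queues are treated in Section \ref{sect:sequence}, the generating functions in Section \ref{sect:function}.

\textbf{Assumptions and conventions.} Unless stated otherwise, $c\geq3$, $0<\lambda<c$, $\nu>0$ and $\alpha\geq0$. We write
\[
\rho:=\lambda/c,\qquad r:=1/\rho,\qquad m:=\lfloor (c-1)/2\rfloor\geq1 .
\]
A set of pairs $(\lambda,\nu)$ is called {\em sparse} if its points have algebraic coordinates and for each $\varepsilon>0$ only finitely many of them satisfy $\nu\geq\varepsilon$. The monic Hermite polynomials are defined by $\He_0=1$ and $\He_{i+1}(x)=x\He_i(x)-i\He_{i-1}(x)$. The positive zeros of $\He_{c-1}$ are $h_1<\dots<h_m$.

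\section{The multi-server retrial queue}\label{sect:model}
Customers arrive in a Poisson stream at $c$ exponential servers. There is no waiting room, and a customer who finds all servers busy joins the orbit. The state $(n,i)\in\N_0\times\{0,\dots,c\}$ records the orbit size $n$ and the number $i$ of busy servers. The positive transition intensities are
\begin{align*}
q(n,i;n,i+1)&=\lambda, && i<c, &&\text{an arrival finds an idle server,}\\
q(n,c;n+1,c)&=\lambda, && &&\text{an arrival joins the orbit,}\\
q(n,i;n,i-1)&=i, && i>0, &&\text{a service ends,}\\
q(n,i;n-1,i+1)&=\nu_n, && i<c,\ n>0, &&\text{a retrial succeeds.}
\end{align*}
Here $\nu_0:=0$ and $\nu_n:=\alpha+n\nu$ for $n\geq1$. This is the linear retrial policy, and $\alpha=0$ is the classical one. The process is irreducible. It is regular because customers enter only through the Poisson stream. It is ergodic by Foster's criterion with the test function $n+\frac{1+\rho}{2}\,i$. We denote its stationary distribution by $\pi$.

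\subsection{Balance equations}
Put $g_i(n):=\sum_{j\leq i}\pi(n,j)$ for $0\leq i\leq c-1$, and $g_{-1}:=0$. The cut between the levels $n$ and $n+1$ and the cut around $\{(n,j):j\leq i\}$ give
\begin{align}
\lambda\pi(n,c)&=\nu_{n+1}g_{c-1}(n+1),\label{eq:cut}\\
\lambda\pi(n,i)+\nu_ng_i(n)&=(i+1)\pi(n,i+1)+\nu_{n+1}g_{i-1}(n+1),\quad i<c.\nonumber
\end{align}
Together these are equivalent to the global balance equations. Let $N,U,D,E$ be the matrices with indices $0,\dots,c-1$ whose only nonzero entries are among
\[
N_{i,i-1}=1,\qquad U_{i,i+1}=i+1,\qquad D_{ii}=i,\qquad E_{c-1,c-1}=1,
\]
and put
\[
T:=N+rE,\qquad B:=\lambda T+U-D-(\lambda+1)I .
\]
Eliminating $\pi(n,c)$ we obtain for the column vector $g(n)=(g_i(n))$
\begin{equation}\label{eq:rec}
(\nu_nI-B)\,g(n)=\nu_{n+1}T\,g(n+1),\qquad n\geq0 .
\end{equation}

\subsection{Three forms of the balance equations}\label{sect:three}
Consider the system $\sigma f=(tT+B)f$, where $\sigma$ and $t$ are operators with $t\sigma=(\sigma+\nu)t$. We use three realizations of this relation.

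\textbf{(i)} On germs of sequences at $n=\infty$, let $\sigma$ be multiplication by $\alpha+n\nu$ and let $t$ be the shift. By \eqref{eq:rec} the system is solved by $u(n):=\nu_1\cdots\nu_n\,g(n)$.

\textbf{(ii)} With $\partial=d/dz$, $\sigma=\nu z\partial$ and $t=\nu\partial$ the system reads
\begin{equation}\label{eq:G}
\nu(zI-T)\,G'(z)=B\,G(z).
\end{equation}
For $\alpha=0$ this is \eqref{eq:rec} written for $G(z)=\sum_ng(n)z^n$.

\textbf{(iii)} With $t$ as the variable and $\sigma=-\nu t\,d/dt$ we obtain the transformed system
\begin{equation}\label{eq:F}
\nu t f'(t)=-A(t)f(t),\qquad A(t):=tT+B .
\end{equation}

The first $c-1$ rows of the system say that $i!\,f_i=L_if_0$, where
\[
L_{-1}=0,\qquad L_0=1,\qquad L_{i+1}=(\sigma+\lambda+i+1)L_i-i(t+\lambda)L_{i-1}.
\]
The last row becomes $Lf_0=0$ with
\[
L:=(\sigma+\lambda-rt)L_{c-1}-(c-1)(t+\lambda)L_{c-2}.
\]
Give $\sigma$ weight $1$ and $t$ weight $2$. Then $\sigma$ and $t$ commute up to terms of lower weight, and the leading form of $L_i$ is $t^{i/2}\He_i(\sigma/\sqrt t)$. So the leading form of $L$ is
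\begin{equation}\label{eq:lead}
-r\,t\,\sigma^{c-1-2m}\prod_{j=1}^m(\sigma^2-h_j^2t).
\end{equation}
The part of $L$ which is free of $t$ is $\det(\sigma I-B)$. Hence
\begin{equation}\label{eq:L}
L=\sum_{k=0}^{m+1}\ell_k(\sigma)t^k,\qquad \deg\ell_0=c,\qquad \deg\ell_k=c+1-2k\quad(k\geq1).
\end{equation}

\section{Irreducibility of the transformed system}\label{sect:irred}
\subsection{Eigenvalues}
The monic Charlier polynomials are
\[
C_k(x;y)=\sum_{l=0}^k\binom kl x^{\underline l}\,(-y)^{k-l},\qquad x^{\underline l}:=x(x-1)\cdots(x-l+1).
\]
They satisfy $C_{k+1}=(x-k-y)C_k-kyC_{k-1}$. For an arbitrary $r\in\C$ define
\[
K_r(y):=y(I-N-rE)+D-U .
\]
Expanding the tridiagonal determinant we find, with $w_l:=1-r(c-l)/c$,
\begin{equation}\label{eq:char}
\det(xI-K_r(y))=C_c(x;y)+ryC_{c-1}(x;y)=\sum_{l=0}^c\binom cl w_l\,x^{\underline l}\,(-y)^{c-l}.
\end{equation}
For $r=c/\lambda$, and any complex $\lambda\neq0$, we have
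\begin{equation}\label{eq:AK}
A(t)=(t-1)I-K_r(t+\lambda).
\end{equation}
Near $y=0$ the eigenvalues of $K_r(y)$ are analytic functions $\xi_0(y),\dots,\xi_{c-1}(y)$ with $\xi_j(0)=j$. The next lemma carries out the trace test for factors of a plane curve, cf.\ \cite{SVW02}, for all $r$ at once.

\begin{lemma}\label{lem:trace}
Let $r\in\C$ and let $J$ be a nonempty proper subset of $\{0,\dots,c-1\}$. If $\sum_{j\in J}\xi_j$ is an affine function of $y$, then $r=1$, $\xi_0\equiv0$, and $J$ or its complement is $\{0\}$.
\end{lemma}
\begin{proof}
Put $x=j$ in \eqref{eq:char}. The left side is $(j-\xi_j)\prod_{i\neq j}(j-\xi_i)$, and the product tends to $(-1)^{c-1-j}j!\,(c-1-j)!$ as $y\to0$. On the right side only terms with $l\leq j$ survive. Therefore
\begin{align}
\xi_j-j&\sim\binom cj\frac{w_j}{(c-1-j)!}\,y^{c-j} &&\text{if } w_j\neq0,\label{eq:branch}\\
\xi_j-j&\sim-\binom c{j-1}\frac{w_{j-1}}{(c-1-j)!}\,y^{c-j+1} &&\text{if } w_j=0,\ j\geq1.\nonumber
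\end{align}
At most one $w_j$ vanishes. If $w_0=0$, which means $r=1$, then $\xi_0\equiv0$.

The sum of all $\xi_j$ is affine, so we may pass to the complement and assume $c-1\notin J$. Then $\sum_{j\in J}(\xi_j-j)$ is affine and $O(y^2)$, hence zero. Its nonzero summands have different orders at $y=0$, except possibly for the indices $j-1$ and $j$ where $w_j=0$. For this pair the ratio of the leading coefficients is $-(c-j)$, which is not $-1$ because $j\leq c-2$. So no cancellation is possible and every summand vanishes. This forces $J=\{0\}$ and $r=1$.
\end{proof}

By \eqref{eq:char} and \eqref{eq:AK} the characteristic polynomial of $-B$ is
\[
C_c(x-1;\lambda)+cC_{c-1}(x-1;\lambda)=C_c(x;\lambda).
\]
For $\lambda>0$ this orthogonal polynomial has simple positive zeros
\[
x_0(\lambda)<\dots<x_{c-1}(\lambda),\qquad \sum_jx_j(\lambda)=c\lambda+\binom c2 .
\]

\begin{lemma}\label{lem:x}
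\textbf{(a)} $x_j(0)=j$ and $x_j'(0)\in\ZZ$. All zeros of $C_c(\,\cdot\,;\lambda)$ are asymptotic to $\lambda$ as $\lambda\to\infty$ in $\C$.\\
\textbf{(b)} No nonempty proper partial sum of the $x_j$ is affine in $\lambda$. The $x_j$ are the branches of a single algebraic function.\\
\textbf{(c)} The functions $\lambda,x_0,\dots,x_{c-1}$ are linearly independent over $\C$.\\
\textbf{(d)} With $v_i:=c^i/i!$ we have $x_0(c)=1$ and $x_0'(c)=v_{c-1}/\sum_{i<c}v_i>1/c$.
\end{lemma}
\begin{proof}
The $x_j(\lambda)$ are the eigenvalues of $K_0(\lambda)$. So (a) follows from \eqref{eq:branch} with $r=0$ and from $K_0(\lambda)/\lambda\to I-N$. The first claim of (b) is Lemma \ref{lem:trace}. The sum of the $x_j$ over a monodromy orbit is entire and grows at most linearly. It is therefore affine, so there is only one orbit. By \eqref{eq:branch} the functions $1,x_0,\dots,x_{c-1}$ are linearly independent, and the formula for $\sum_j x_j$ gives (c).

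For $\lambda=c$ one checks $\mathbf 1^{\top}B=-\mathbf 1^{\top}$ and $Bv=-v$. By the Perron--Frobenius theorem $-1$ is the largest eigenvalue of $B$. Since $dB/d\lambda=N-I$, first order perturbation gives $x_0'(c)=\mathbf 1^{\top}(I-N)v/\mathbf 1^{\top}v$. This proves (d), because $v_0<\dots<v_{c-1}$.
\end{proof}

\subsection{Formal solutions}
\begin{lemma}\label{lem:formal}
At $t=\infty$ the system \eqref{eq:F} has a formal fundamental matrix $\Phi(t)\diag(t^{\gamma_s}e^{\varphi_s})$, where $\Phi$ and $\Phi^{-1}$ are Laurent series in $t^{-1/2}$ of order $O(t^{c})$. The index $s$ is either a symbol $*$ or a zero $h$ of $\He_{c-1}$, and
\[
\varphi_*=-\frac{rt}{\nu},\quad \gamma_*=\frac\rho\nu,\qquad
\varphi_h=-\frac{2h\sqrt t}{\nu},\quad \gamma_h=\frac{\lambda+\rho+1+\delta_h}{\nu}-\frac{\delta_h}2 .
\]
The $\delta_h$ are algebraic numbers which do not depend on $\lambda$ and $\nu$, and $\sum_h\delta_h=\binom{c-1}2$.
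\end{lemma}
\begin{proof}
The eigenvalues of $T$ are $0$ and $r$. The eigenvalue $r$ is simple, with right eigenvector $(0,\dots,0,1)^\top$ and left eigenvector $(\rho^{c-1},\dots,\rho,1)$. Its spectral projection $\Pi_*$ satisfies
\begin{equation}\label{eq:residue}
\tr(\Pi_*B)=(c-1)\rho-\lambda=-\rho .
\end{equation}
By formal block diagonalization \cite[Sections 11, 12]{Was65}, the system splits over $\C[[1/t]]$ into an invariant line and an invariant hyperplane. These agree with the image and the kernel of $\Pi_*$ up to $O(1/t)$. On the line, \eqref{eq:residue} gives $\varphi_*$ and $\gamma_*$. On the hyperplane
\[
f_{c-1}=-\sum_{j\leq c-2}\big(\rho^{c-1-j}+O(1/t)\big)f_j .
\]
Among the first $c-1$ equations, $f_{c-1}$ occurs only in the last. Substituting $f_i=t^{i/2}\tilde f_i$ for $i\leq c-2$, we obtain
\[
\nu t\tilde f'=\Big(-\sqrt t\,(\tilde N+\tilde U)+(\lambda+1)I+\big(1-\tfrac\nu2\big)\tilde D+(c-1)\rho\tilde E+O(t^{-1/2})\Big)\tilde f,
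\]
where $\tilde N,\tilde U,\tilde D,\tilde E$ are the matrices $N,U,D,E$ in size $c-1$. The characteristic polynomial of $\tilde N+\tilde U$ is $\He_{c-1}$, so its eigenvalues $h$ are simple. Let $\Pi_h$ be the spectral projections. An invertible power series in $t^{-1/2}$ diagonalizes this system, and $\nu\gamma_h$ is the trace of $\Pi_h$ times the constant term. By Cramer's rule
\[
\tr(\Pi_h\tilde E)=\He_{c-2}(h)/\He_{c-1}'(h)=1/(c-1).
\]
The claim follows with $\delta_h:=\tr(\Pi_h\tilde D)$.
\end{proof}

\subsection{The exceptional set}
\begin{prop}\label{prop:irred}
The set of pairs $(\lambda,\nu)\in(0,c)\times(0,\infty)$ for which \eqref{eq:F} is reducible over $\C(t)$ is sparse.
\end{prop}
\begin{proof}
\textbf{A polynomial solution.} Suppose that \eqref{eq:F} has a subsystem of rank $k$, $0<k<c$. As usual we pass to the $k$th exterior power. Let $A^{[k]}$ be the action of $A$ on $\bigwedge^k\C^c$ as a derivation. Its eigenvalues are the sums of $k$ of the $c$ eigenvalues of $A$. The exterior product $\omega$ of a fundamental system of the subsystem solves $\nu t\omega'=-A^{[k]}\omega$. It has the form $\omega=\theta P$, where $\theta'/\theta\in\C(t)$ and $P$ is a vector of polynomials without common zero. The equation shows that $\nu t\theta'/\theta$ is a polynomial of degree at most one. Comparing the lowest and the highest coefficients we obtain $\theta=t^{x/\nu}e^{-\epsilon rt/\nu}$ and
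\begin{equation}\label{eq:P}
\nu tP'+\big(A^{[k]}(t)+x-\epsilon rt\big)P=0,
\end{equation}
where $\epsilon\in\{0,1\}$ and $x=x_J(\lambda):=\sum_{j\in J}x_j(\lambda)$ for some $J$ with $|J|=k$. Let $d:=\deg P$.

Now apply $\bigwedge^k\Phi^{-1}$ to $\omega$. The component belonging to a $k$-set $S$ of indices is a constant multiple of $\prod_{s\in S}t^{\gamma_s}e^{\varphi_s}$. Choose $S$ such that the corresponding component of $(\bigwedge^k\Phi^{-1})P$ has the largest order. Then $*\in S$ if and only if $\epsilon=1$, and
\[
x/\nu+d-\sum_{s\in S}\gamma_s\in\tfrac12\ZZ\cap[-c^2,c^2].
\]
By Lemma \ref{lem:formal} this means
\begin{equation}\label{eq:fuchs}
\phi(\lambda):=(k-\epsilon)\lambda+\frac{k\lambda}{c}+\sum_{h\in S\setminus\{*\}}(1+\delta_h)-x_J(\lambda)=\nu(d+b),
\end{equation}
where $b$ lies in a finite set of algebraic numbers which depends only on $c$. Since $\phi$ is bounded on $(0,c)$, the condition $\nu\geq\varepsilon$ bounds $d$. It therefore suffices to fix $k,\epsilon,J,S,b,d$ and to show that \eqref{eq:P} and \eqref{eq:fuchs} hold only at finitely many pairs $(\lambda,\nu)$, all of them algebraic.

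\textbf{Vanishing retrial rate.} Let $Z$ be the set of all $(\lambda,\nu,x)\in\C^*\times\C^2$ for which \eqref{eq:P} has a nonzero polynomial solution of degree at most $d$. It is the common zero set of finitely many minors, which belong to $\mathbb Q[\lambda^{\pm1},\nu,x]$. We claim that
\begin{equation}\label{eq:zero}
(\lambda_0,0,x)\in Z\quad\Longrightarrow\quad \lambda_0=c\ \text{ and }\ (k,\epsilon)\in\{(1,1),(c-1,0)\}.
\end{equation}
Indeed, at such a point $\epsilon rt-x$ is an eigenvalue of $A^{[k]}(t)$ for all $t$. By \eqref{eq:AK} it coincides near $t=-\lambda_0$ with a sum of $k$ of the functions $t-1-\xi_j(t+\lambda_0)$. By Lemma \ref{lem:trace} we have $r=1$, and this sum is either $t-1$ with $k=1$, or the constant $\tr A(t)-(t-1)$ with $k=c-1$. This proves \eqref{eq:zero}.

\textbf{Case 1.} $d+b=0$. By Lemma \ref{lem:x}(b), $\phi$ is not identically zero. So \eqref{eq:fuchs} leaves finitely many $\lambda\in(0,c)$, and these are algebraic. For each of them, the line $\{(\lambda,\nu,x_J(\lambda)):\nu\in\C\}$ is not contained in $Z$, by \eqref{eq:zero}. It therefore meets $Z$ in finitely many algebraic points.

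\textbf{Case 2.} $d+b\neq0$. Let $X$ be the compact Riemann surface of the algebraic function $x_J$. The pairs in question lie on the irreducible curve
\[
\big(\lambda,\ \phi/(d+b),\ x_J\big),
\]
which is parametrized by $X$ and defined over $\overline{\mathbb Q}$. It suffices to show that this curve is not contained in $Z$. Assume that it is, and consider the meromorphic function $\psi:=\phi/\lambda$ on $X$. By Lemma \ref{lem:x}(b), $\psi$ is not constant. So it has a zero.

By Lemma \ref{lem:x}(a), at every point over $\lambda=\infty$ the value of $\psi$ is $k/c-\epsilon\neq0$. At every point over $\lambda=0$ we have $d\phi/d\lambda\in k/c+\ZZ$, so $\psi$ does not vanish there either. Every zero of $\psi$ therefore yields a point $(\lambda_0,0,x)\in Z$. By \eqref{eq:zero} all zeros of $\psi$ lie over $\lambda=c$, and $(k,\epsilon)$ is $(1,1)$ or $(c-1,0)$.

In these two cases \eqref{eq:fuchs} reduces to $\phi=\pm(\lambda/c-x_j)$ for some $j$. By Lemma \ref{lem:x}(b) all $c$ branches $x_j$ occur on $X$. Since $x_j(0)=j$, the function $\psi$ has $c-1\geq2$ poles over $\lambda=0$. By Lemma \ref{lem:x}(d) it has exactly one zero over $\lambda=c$, and this zero is simple. But on a compact Riemann surface the numbers of zeros and poles agree. This is a contradiction.
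\end{proof}

\begin{defn}\label{def:E}
The set $\cE_c$ consists of the pairs $(\lambda,\nu)\in(0,c)\times(0,\infty)$ for which
\begin{itemize}
\item[\textbf{(E1)}] the system \eqref{eq:F} is reducible, or
\item[\textbf{(E2)}] at least two members of the list $\rho$, $x_j$, $x_i-x_j$ $(i>j)$ lie in $\frac{\nu}{12}\ZZ$.
\end{itemize}
\end{defn}

\begin{prop}\label{prop:sparse}
The set $\cE_c$ is sparse.
\end{prop}
\begin{proof}
Only (E2) remains to be considered. The members of the list are positive and bounded functions on $(0,c)$, and no two are proportional by Lemma \ref{lem:x}(c). If two of them satisfy $\phi_1=k_1\nu/12$ and $\phi_2=k_2\nu/12$ with $\nu\geq\varepsilon$, then the positive integers $k_1,k_2$ are bounded. For fixed $k_1,k_2$ the equation $k_2\phi_1=k_1\phi_2$ has finitely many solutions $\lambda$. They are algebraic, and each of them determines $\nu$.
\end{proof}

We transfer irreducibility to the other two forms of the balance equations. Let $\cD:=\C[z]\langle\partial\rangle$ be the Weyl algebra, with $\sigma=\nu z\partial$ and $t=\nu\partial$, and let $\bM:=\cD/\cD L$. This module has finite length. Let $\cR:=\C(\sigma)\langle t^{\pm1}\rangle$ be the ring of recurrence operators.

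\begin{lemma}\label{lem:transfer}
Let $(\lambda,\nu)\notin\cE_c$. Then $\cR/\cR L$ is a simple $\cR$-module. Moreover, all composition factors of $\bM$ except for exactly one, called $\bM_0$, are isomorphic to $\cD/\cD\partial=\C[z]$.
\end{lemma}
\begin{proof}
Ore localization is exact, and it sends a simple module to a simple module or to zero. The module $\bM[t^{-1}]$ is that of \eqref{eq:F}, and it is free of rank $c$ over $\C[t^{\pm1}]$. Since \eqref{eq:F} is irreducible, the quotient by a nonzero submodule has finite dimension over $\C$. Taking traces in $t\sigma t^{-1}=\sigma+\nu$ shows that this dimension is zero. So $\bM[t^{-1}]$ is simple, and so is its nonzero localization $\cR/\cR L$. It also follows that exactly one composition factor of $\bM$ survives the inversion of $t$. Each of the others contains a nonzero element annihilated by $\partial$.
\end{proof}

\section{Stationary probabilities}\label{sect:sequence}
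\subsection{Sums and products}
We identify sequences which agree for large $n$. A sequence $y$ is {\em hypergeometric} if $y(n+1)=R(n)y(n)$ with $R\in\C(n)$. Such sequences are what a product formula yields when the rates are rational in $n$.

\begin{defn}[\cite{HS99}]
The {\em Liouvillian sequences} form the smallest ring which contains all hypergeometric sequences and is closed under shifts in both directions, under indefinite summation $y\mapsto\sum_{k<n}y(k)$, and under interlacing of finitely many sequences.
\end{defn}

\begin{prop}[Hendriks and Singer {\cite[Theorem 5.1]{HS99}}]\label{prop:HS}
If a homogeneous linear recurrence over $\C(n)$ has a nonzero Liouvillian solution, then it has a nonzero solution which is an interlacing of hypergeometric sequences, some of which may be zero.
\end{prop}

\begin{theorem}\label{thm:sequence}
Let $c\geq3$, $\alpha\geq0$ and $(\lambda,\nu)\notin\cE_c$. Let $p_n$ be one of the sequences $\pi(n,i)$, $0\leq i\leq c$, or the orbit distribution $\sum_i\pi(n,i)$. Then the following holds.\\
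\textbf{(a)} The smallest order of a homogeneous linear recurrence with polynomial coefficients satisfied by $p_n$ for large $n$ is $\lceil c/2\rceil$.\\
\textbf{(b)} The sequence $p_n$ is not Liouvillian.
\end{theorem}
\begin{proof}
We use realization (i) of Section \ref{sect:three}. We have $Lu_0=0$ and $u_0\neq0$, so $\cR u_0\cong\cR/\cR L$ by Lemma \ref{lem:transfer}. By \eqref{eq:cut} and $i!\,u_i=L_iu_0$, the positive sequence $\nu_1\cdots\nu_n\,p_n$ belongs to this simple module, and hence generates it. The dimension of the module over $\C(n)$ is $m+1=\lceil c/2\rceil$. This proves (a), since the hypergeometric factor $\nu_1\cdots\nu_n$ does not affect the order.

If $p_n$ is Liouvillian, then so is $u_0$. Proposition \ref{prop:HS} yields a nonzero solution $y=\sum_ly_l$ of $Ly=0$. Here the $y_l\neq0$ are supported on different residue classes modulo some $k$, and $t^ky_l=R_ly_l$ with rational functions $R_l$. Hypergeometric sequences whose quotients are not rational are linearly independent over $\C(n)$ \cite[Section 5.6]{PWZ96}. We apply this to $Ly=0$ on each residue class. It shows that we may retain only those $y_l$ for which $\deg R_l$ has one fixed value $\delta$.

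The operator $t^k-R_l$ annihilates $y_l$ and multiplies the other summands by rational functions. So $y$ is annihilated by a product of operators $t^k-R$ with $\deg R=\delta$. Since $L$ is irreducible, it is a right factor of this product.

Now give $\sigma$ weight $k$ and $t$ weight $\delta$. The leading form of each $t^k-R$ contains both the highest and the lowest power of $t$ occurring in the operator. Leading forms are multiplicative, so this property passes to the product and then to its factor $L$. By \eqref{eq:L} this says that all points $(j,\deg\ell_j)$ lie on or below the segment from $(0,c)$ to $(m+1,c-1-2m)$. But $(1,c-1)$ lies strictly above it, because $m\geq1$. This proves (b).
\end{proof}

\begin{remark}
\textbf{(a)} For $c\leq2$ the elimination in Section \ref{sect:three} gives a recurrence of order one, and thus the known product formulas. For $c\geq3$ no Liouvillian formula holds along any curve in the $(\lambda,\nu)$-plane.\\
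\textbf{(b)} For $c\geq5$ and $(\lambda,\nu)\notin\cE_c$ the probabilities satisfy no three-term recurrence with polynomial coefficients. So the reduction found in \cite{PMKT09} for $c=3,4$ does not extend to more servers.
\end{remark}

\subsection{Example: Three servers with a product formula}\label{sect:example}
\begin{theorem}\label{thm:example}
Let $c=3$ and $\alpha=0$. For every even $d\geq2$ there is a $\lambda\in(0,3)$ such that, with $x_0=x_0(\lambda)$ and $\nu:=(\rho-x_0)/d>0$,
\[
\pi(n,i)=R_i(n)\,\rho^n\prod_{k=0}^{n-1}\frac{x_0+k\nu}{(k+1)\nu},\qquad n\geq0,
\]
where $R_0,\dots,R_3$ are polynomials. In particular $\cE_3$ is infinite.
\end{theorem}
\begin{proof}
For $0<\rho<1$ we have $C_3(0;3\rho)<0$ and $C_3(\rho;3\rho)=2\rho(1-\rho)(1+4\rho)>0$. So $x_0<\rho$, and $\nu=(\rho-x_0)/d$ is a positive continuous function of $\rho$. Put $s_k:=\rho-k\nu$, so that $s_d=x_0>0$. The function
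\begin{equation}\label{eq:ansatz}
G(z)=\sum_{k=0}^d\frac{v_k}{s_0\cdots s_k}\,(1-\rho z)^{-s_k/\nu},\qquad v_k=(a_k,b_k,e_k)^\top,
\end{equation}
solves \eqref{eq:G} if $v_0=(0,0,\frac12)^\top$ and, with $v_{d+1}=0$,
\begin{equation}\label{eq:v}
(I-\rho T)v_{k+1}=(s_kI+B)v_k,\qquad 0\leq k\leq d .
\end{equation}
Written out, \eqref{eq:v} says that $a_1=0$, $b_1=1$, and for $1\leq k\leq d$
\begin{align*}
e_k&=\frac{\rho}{k\nu}\big((1-\rho-k\nu)b_k+\rho(2-2\rho-k\nu)a_k\big),\\
a_{k+1}&=b_k-(1+2\rho+k\nu)a_k,\qquad b_{k+1}=(2+k\nu/\rho)e_k-3b_k .
\end{align*}
We use these formulas as definitions and have to achieve $a_{d+1}=b_{d+1}=0$.

Let $w>0$ be the left Perron vector of $B$, so that $w^\top(s_dI+B)=0$. The last column of this equation gives $w_1-\rho w_2=d\nu w_2/2>0$. Multiplying \eqref{eq:v} for $k=d$ by $w^\top$ we obtain
\[
(w_0-\rho w_1)a_{d+1}+(w_1-\rho w_2)b_{d+1}=0 .
\]
It therefore suffices to find a zero of the continuous function $\rho\mapsto a_{d+1}$.

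\textbf{Light traffic.} As $\rho\to0$ we have $x_0=O(\rho^3)$ by \eqref{eq:branch}, so $\rho/\nu\to d$. The recursion tends to $a_{k+1}=b_k-a_k$ and $b_{k+1}=2(d-k)b_k/k$. Hence
\[
a_{d+1}\longrightarrow\sum_{k=1}^d(-1)^{d-k}2^{k-1}\binom{d-1}{k-1}=1 .
\]

\textbf{Heavy traffic.} By Lemma \ref{lem:x}(d), $x_0=1$ and $dx_0/d\rho=27/17$ at $\rho=1$. So $\nu\to0$ and $(1-\rho)/\nu\to17d/10$ as $\rho\to1$. After elimination of $b_k$ and $e_k$ the limiting recursion is
\[
k\,a_{k+2}=\big(\tfrac{17}5d-8k\big)a_{k+1}+17(d-k)a_k,\qquad a_1=0,\quad a_2=1 .
\]
With $\omega:=4+\ii$ and $\beta:=\frac d2-1+\frac{3d}{10}\ii$ its solution is given by
\[
\sum_{k\geq0}a_{k+2}y^k=(1+\omega y)^{\beta}(1+\bar\omega y)^{\bar\beta}
=\sum_{j\geq0}\binom\beta j(2\ii y)^j(1+\bar\omega y)^{d-2-j}.
\]
Only $j=d-1$ contributes to the coefficient of $y^{d-1}$. Thus
\[
a_{d+1}\longrightarrow\binom{\beta}{d-1}(2\ii)^{d-1}
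=\frac{2^{d-1}}{(d-1)!}\prod_{j=1-d/2}^{d/2-1}\Big(-\frac{3d}{10}+j\ii\Big)<0 ,
\]
because the factors with $j\neq0$ come in conjugate pairs.

So $a_{d+1}$ vanishes for some $\rho\in(0,1)$. The Taylor coefficients of \eqref{eq:ansatz} then yield a nonzero, exponentially decaying solution of the global balance equations. Multiplied by the jump rates, it is a summable invariant vector of the irreducible jump chain. The solution is therefore a multiple of $\pi$. Since $s_k/\nu=x_0/\nu+d-k$, it has the stated form. Different values of $d$ give different pairs $(\lambda,\nu)$, and these lie in $\cE_3$ by Theorem \ref{thm:sequence}.
\end{proof}

For $d=2$ a solution is $\lambda=15/28$, $\nu=1/14$. Here $x_0=1/28$, $v_1=(0,1,\frac{15}8)^\top$, $v_2=(1,\frac32,\frac{45}{28})^\top$, and
\[
\pi(n,0)=\pi(0,0)\binom{2n}{n}\Big(\frac5{112}\Big)^n .
\]
The generating functions of this queue are algebraic.

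\section{Generating functions}\label{sect:function}
We use the following standard facts of differential Galois theory \cite{PS03}. All fields have $\C$ as their constants.
\begin{itemize}
\item[\textbf{(G1)}] Local monodromies and formal monodromies belong to the Galois group. At a singular point the formal solution space is the direct sum of subspaces indexed by the {\em exponential parts} $\varphi$ of the solutions, which are Puiseux series modulo bounded ones. For any linear functional $\chi$ on such series, the operator acting as $\chi(\varphi)$ on these subspaces lies in the Lie algebra of the Galois group.
\item[\textbf{(G2)}] A finite extension of the base field does not change the identity component of the Galois group. The group of components corresponds to a finite extension which is ramified only at singular points.
\item[\textbf{(G3)}] If $K$ and $F'$ are Picard--Vessiot extensions of $F$ inside a common field, then $\Gal(KF'/F')$ is a normal subgroup of $\Gal(K/F)$, with fixed field $K\cap F'$.
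\end{itemize}
A {\em pseudo-reflection} is an invertible linear map $M$ such that $M-I$ has rank one.

\begin{prop}[{\cite[Theorem 1.4]{Kat90}}, see also \cite{BH89}]\label{prop:Katz}
A semisimple Lie subalgebra of $\mathrm{End}(V)$ which acts irreducibly on the finite-dimensional complex space $V$ and is normalized by a pseudo-reflection is $\mathfrak{sl}(V)$, $\mathfrak{so}(V)$ or $\mathfrak{sp}(V)$.
\end{prop}

\subsection{The Galois group}
Let $\cM:=\C(z)\otimes\bM$ be the differential module of \eqref{eq:G}. It has rank $c$, and its singular points are $\infty$, $r$ and $0$.

The point $\infty$ is regular singular. The monodromy $M_\infty$ along a large circle has the eigenvalues $e^{-2\pi\ii x_j/\nu}$.

At $r$ the system has a simple pole with the rank one residue $\Pi_*B/\nu$, whose trace is $-\rho/\nu<0$ by \eqref{eq:residue}. So there are $c-1$ independent holomorphic solutions. The monodromy $M_r$ is the identity or a pseudo-reflection, and $\det M_r=e^{-2\pi\ii\rho/\nu}$.

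At $0$ we use \eqref{eq:L}. For $k\geq1$ the term $\ell_k(\sigma)t^k$ is $z^{-k}$ times a polynomial of degree $c+1-k$ in $z\partial$. So the Newton polygon has a horizontal side of length $c-m$ and a side of slope one and length $m$. By \eqref{eq:lead} the exponential parts are
\begin{equation}\label{eq:exp}
0\quad(c-m\text{ times}),\qquad -\frac{h_1^2}{\nu z},\ \dots,\ -\frac{h_m^2}{\nu z}.
\end{equation}

\begin{theorem}\label{thm:galois}
Let $c\geq3$ and $(\lambda,\nu)\notin\cE_c$. Then $\cM_0:=\C(z)\otimes\bM_0$ is a composition factor of $\cM$ of rank $c'\geq c-1$, and $c'=c$ if none of the numbers $x_j(\lambda)/\nu$ is an integer. The monodromy of $\cM_0$ at $r$ is a pseudo-reflection, and the Galois group of $\cM_0$ contains $SL_{c'}(\C)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:transfer} all other composition factors of $\cM$ are trivial. Each of them contributes an eigenvalue $1$ to $M_\infty$. Since (E2) fails, at most one $x_j/\nu$ is an integer. This proves the statements on $c'$. Let $V$ be the solution space of $\cM_0$ and $\cG\subset GL(V)$ its Galois group. By (G1) and \eqref{eq:exp} the Lie algebra of $\cG$ contains
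\begin{equation}\label{eq:eta}
\eta:=\diag(\underbrace{0,\dots,0}_{c'-m},h_1^2,\dots,h_m^2).
\end{equation}

\textbf{The monodromy at $r$.} Suppose that $M_r$ acts trivially on $V$. Then $\rho/\nu\in\ZZ$. Since (E2) fails, no $x_j/\nu$ is an integer, and $\cM=\cM_0$. So all solutions of \eqref{eq:G} are meromorphic at $r$. The Wronskian has a pole there, hence so has some solution $G$. Integration by parts shows that
\[
f(t):=t\,\operatorname{Res}_{z=r}\,e^{-tz/\nu}G(z)
\]
solves \eqref{eq:F}. This solution is $e^{-rt/\nu}$ times a nonzero polynomial vector, which contradicts irreducibility. Thus $M_r$ is a pseudo-reflection on $V$.

\textbf{The identity component.} Let $V_1,\dots,V_e$ be the isotypic components of $V$ under $\cG^\circ$. The group $\cG$ permutes them transitively. By (G2) this defines a connected covering of the sphere of degree $e$, branched at most over $0,r,\infty$. Each of the $m$ eigenlines of $\eta$ with nonzero eigenvalue lies in some $V_i$. The formal monodromy at $0$ preserves these lines, and hence these $V_i$.

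Suppose that $M_r$ moves some $V_i$. Since $M_r-I$ has rank one, all $V_i$ are lines, $M_r$ acts on them as a transposition, and $\det M_r=-1$. By the Riemann--Hurwitz formula the covering has at most three points over $\{0,\infty\}$. At least $m+1$ of them lie over $0$. So $m=1$, $c'\leq4$, and $M_\infty$ permutes the lines cyclically. Then $\rho/\nu\in\frac12\ZZ$, and some $(x_i-x_j)/\nu$ with $i>j$ lies in $\frac1{c'}\ZZ$. This is (E2), which was excluded.

So the covering is unbranched over $r$, and therefore totally branched over $0$. As the formal monodromy fixes some $V_i$, we have $e=1$. Since $\eta$ has a simple eigenvalue, $\cG^\circ$ acts irreducibly.

\textbf{Conclusion.} The Lie algebra of $\cG$ consists of an irreducible semisimple algebra and possibly the scalars. Proposition \ref{prop:Katz} applies to the semisimple part, and for $c'=2$ we are done. For $c'\geq3$ we have $c'-m\geq2$, because $m\leq c'/2$. So the smallest eigenvalue of $\eta$ is multiple and the largest is simple. No translate of this spectrum is symmetric about $0$, which rules out $\mathfrak{so}(V)$ and $\mathfrak{sp}(V)$.
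\end{proof}

\subsection{Closed forms}
A large Galois group does not by itself exclude an explicit formula, because the equations of the functions ${}_pF_q$ have large Galois groups too. We therefore admit these functions explicitly. A {\em generalized hypergeometric equation} is an equation
\begin{equation}\label{eq:hyp}
P_1(w\,d/dw)\,y=w\,P_2(w\,d/dw)\,y
\end{equation}
with nonzero complex polynomials $P_1,P_2$ of any degrees.

\begin{defn}\label{def:closed}
A function has a {\em hypergeometric closed form} if, on some disc, it lies in the last field of a finite tower $\C(z)=F_0\subset F_1\subset F_2\subset\cdots$ of differential fields of meromorphic functions with the following properties.
\begin{itemize}
\item $F_1$ is a finite extension of $F_0$.
\item $F_2$ is generated over $F_1$ by finitely many functions $y(w(z))$, where $w\in F_1$ is not constant and $y$ solves an equation \eqref{eq:hyp}. The argument and the equation may differ from function to function.
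\item Each further step adjoins an algebraic element, an integral, the exponential of an integral, or a solution of a second order homogeneous linear differential equation over the preceding field.
\end{itemize}
The function is {\em Liouvillian} if neither \eqref{eq:hyp} nor second order equations are needed.
\end{defn}

\begin{theorem}\label{thm:function}
Let $c\geq3$, $\alpha\geq0$ and $(\lambda,\nu)\notin\cE_c$. Let $p(z)=\sum_np_nz^n$ with $p_n$ as in Theorem \ref{thm:sequence}.\\
\textbf{(a)} The function $p$ is not Liouvillian.\\
\textbf{(b)} If $c\geq4$, or if $c=3$ and none of the numbers $x_j(\lambda)/\nu$ is an integer, then $p$ has no hypergeometric closed form.
\end{theorem}
\begin{proof}
\textbf{Step 1. The minimal equation.} We may replace $p$ by $\hat p:=z^{\alpha/\nu}p$. Consider the $\cD$-module $z^{\alpha/\nu}\C((z))/z^{\alpha/\nu}\C[z^{\pm1}]$. In it the vector $\sum_ng(n)z^{n+\alpha/\nu}$ solves \eqref{eq:G}, so its components generate a quotient of $\bM$. This quotient contains the class of $\hat p$, by \eqref{eq:cut}. Since all $p_n>0$, no power of $\partial$ annihilates that class. By Lemma \ref{lem:transfer}, $\bM_0$ is a composition factor of the submodule it generates. Consequently the minimal differential equation of $\hat p$ has $\cM_0$ as a composition factor, and all its other factors have rank one.

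\textbf{Step 2. Passing through the tower.} This step follows the method of \cite{Sin85}. Suppose that $\hat p$ lies in a tower as in Definition \ref{def:closed}. After shrinking the disc and adjoining conjugates and full fundamental systems, every step is a Picard--Vessiot extension. Let $\cG_l$ be the Galois group over $F_l$ of the equation from Step 1. By (G3), $\cG_{l+1}$ is normal in $\cG_l$.

Let $H$ be the last term of the derived series of $\cG_0^\circ$. It is perfect and normal in $\cG_0$. By Theorem \ref{thm:galois} it maps onto $SL(V)$, and the kernel is unipotent. A proper closed normal subgroup of $H$ does not map onto $SL(V)$, because the quotient would then be both perfect and solvable. Such a subgroup therefore acts on $V$ by scalars.

The last group $\cG_l$ fixes $\hat p$. The group $H$ does not, since otherwise it would fix all conjugates of $\hat p$, and these span the solution space. So there is an $l$ with $H\subset\cG_l$ and $H\not\subset\cG_{l+1}$. The commutators $[\cG_{l+1},H]$ lie in $\cG_{l+1}\cap H$ and so act on $V$ by scalars. Hence $\cG_{l+1}$ has trivial image in $PGL(V)$, whereas $\cG_l$ maps onto $PGL(V)$. Thus $F_{l+1}$ contains the Picard--Vessiot field of $\mathrm{End}(\cM_0)$, and restriction to this field is a surjection
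\[
\Gal(F_{l+1}/F_l)\longrightarrow PGL(V).
\]
The group on the left is then neither finite nor solvable. This proves (a).

Under the assumptions of (b) we have $c'\geq3$, so this group is not a subgroup of $GL_2(\C)$ either. Hence $l=1$.

\textbf{Step 3. A single hypergeometric equation.} Each of the finitely many pulled back equations \eqref{eq:hyp} gives a representation of $\Gal(F_2/F_1)$. The kernels intersect trivially, so their iterated commutator is trivial. Since $PGL(V)$ is simple and not abelian, one of the kernels has trivial image in $PGL(V)$. So the surjection factors through the Galois group $\Gamma$ of one equation \eqref{eq:hyp} with argument $w\in F_1$. Write $F_1=\C(X)$ for a compact Riemann surface $X$. By (G2) we may replace $X$ by a finite covering and assume that $\Gamma$ is connected.

Apply (G1) at a point of $X$ over $z=0$, with a functional $\chi$ such that $\chi(-1/(\nu z))=1$. We obtain an element $\zeta$ of the Lie algebra of $\Gamma$ which is mapped to the class of $\eta$ from \eqref{eq:eta}. In particular $\zeta\neq0$, so \eqref{eq:hyp} has an irregular singularity. Replacing $w$ by $1/w$ if necessary, we have $e:=\deg P_1-\deg P_2>0$. Then \eqref{eq:hyp} has no singular point in $\C^*$, and is at most regular singular at $0$. Its nonzero exponential parts at $\infty$ are the $e$ branches of $\mathrm{const}\cdot w^{1/e}$, each with multiplicity one. Therefore, on the solution space of \eqref{eq:hyp},
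\begin{equation}\label{eq:simple}
\text{the nonzero eigenvalues of $\zeta$ are simple and have equal modulus.}
\end{equation}

\textbf{Step 4. The representation.} The Lie algebra of $\Gamma$ modulo its unipotent radical is $\mathfrak{sl}(V)\oplus\mathfrak h$ with reductive $\mathfrak h$. It acts faithfully on the sum of the composition factors of the solution space of \eqref{eq:hyp}. Choose a factor $W=W_1\otimes W_2$ in which $W_1$ is a nontrivial irreducible $\mathfrak{sl}(V)$-module and $W_2$ is an $\mathfrak h$-module.

Write weights of $W_1$ as vectors in $\ZZ^{c'}$ modulo constant vectors, with unit vectors $\epsilon_i$. The {\em value} of a weight is its value on the traceless part of $\eta$. Call a weight {\em mixed} if its first $c'-m\geq2$ coordinates are not all equal. Permuting these coordinates gives another weight with the same value. By \eqref{eq:simple}, mixed weights contribute only the eigenvalue $0$ of $\zeta$ on $W$. In particular all mixed weights have the same value.

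Take a mixed permutation of the highest weight. Exchanging two unequal coordinates, not both among the first $c'-m$, changes the value. So it must produce a weight which is not mixed. It follows that the last $m$ coordinates are equal, and that exactly one of the others differs from them. Thus $W_1$ is a $k$th symmetric power of $V$ or $V^*$. For $k\geq2$ the weights $\pm k\epsilon_1$ and $\pm((k-1)\epsilon_1+\epsilon_{c'})$ would be mixed and have different values. Hence $k=1$.

Up to a common sign, the nonzero eigenvalues of $\zeta$ on $W$ are now $h_1^2,\dots,h_m^2$, each with multiplicity $\dim W_2$. By \eqref{eq:simple}, $\dim W_2=1$ and $m=1$. This proves (b) for $c\geq5$.

\textbf{Step 5. Three and four servers.} Let $m=1$. A finite extension of $\C(w)$ which is ramified only over $0$ and $\infty$ is generated by a root of $w$. By (G2) there is therefore a function $v$ with $v^{ej}=w$ for some $j\geq1$, such that \eqref{eq:hyp} has the group $\Gamma$ over $\C(v)$. Then $W$ is the solution space of a differential module $\cW$ over $\C(v)$. This module has no singular point in $\C^*$, and is at most regular singular at $0$. Its exponential parts at $\infty$ are $0$, with multiplicity $c'-1\geq2$, and $\kappa v^j$ with $\kappa\neq0$.

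Enlarge $X$ so that $v\in\C(X)$. By Step 4, $\cW$ or its dual is projectively isomorphic to $\cM_0$ over $\C(X)$. So at every point of $X$ their exponential parts agree up to a common summand. Comparison with \eqref{eq:exp} shows that, for one fixed sign, $\pm\kappa v^j+h_1^2/(\nu z)$ has no pole on $X$. It is therefore constant, and
\[
v^j=a/z+b,\qquad a\neq0 .
\]
In particular $\cM_0$ is defined over $\C(v)$. The joint Galois group of $\cW$ and $\cM_0$ over $\C(v)$ has an image in $PGL(W)\times PGL(V)$ whose identity component is the graph of an isomorphism. Such a graph is its own normalizer. So the projective isomorphism already holds over $\C(v)$.

Over at least one of the points $z=r$ and $z=\infty$ we have $v\in\C^*$. There the map $v\mapsto z$ is unramified and $\cW$ is nonsingular. Hence $M_r$ or $M_\infty$ acts on $V$ as a scalar. But $M_r$ is a pseudo-reflection. If $M_\infty$ were scalar, three of the numbers $x_i/\nu$ would be congruent modulo $\ZZ$, and (E2) would hold. This contradiction proves (b).
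\end{proof}

\begin{remark}
\textbf{(a)} By counting dimensions in Step 2, the second order equations in Definition \ref{def:closed} may be replaced by equations of any order less than $c'$.\\
\textbf{(b)} The rank $c'=c-1$ does occur. If $x_j=\nu$ and $w^\top B=-\nu w^\top$, then $w^\top(zI-T)G$ is constant for every solution $G$ of \eqref{eq:G}. For $c=3$, Theorem \ref{thm:sequence} and Theorem \ref{thm:function}(a) cover the resonant parameters outside $\cE_3$. We have not excluded hypergeometric closed forms of the generating functions there.
\end{remark}

\begin{thebibliography}{BEFHR21}
\small
\bibitem[AG08]{AG08} J.~R. Artalejo and A. G\'omez-Corral. {\em Retrial Queueing Systems: A Computational Approach}. Springer, 2008.
\bibitem[AMZ14]{AMZ14} F. Avram, D. Matei, and Y.~Q. Zhao. On multiserver retrial queues: history, Okubo-type hypergeometric systems and matrix continued-fractions. arXiv:1403.1982, 2014.
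\bibitem[BEFHR21]{BEFHR21} M. Bousquet-M\'elou, A. Elvey Price, S. Franceschi, C. Hardouin, and K. Raschel. On the stationary distribution of reflected Brownian motion in a wedge: differential properties. arXiv:2101.01562, 2021.
\bibitem[BH89]{BH89} F. Beukers and G. Heckman. Monodromy for the hypergeometric function ${}_nF_{n-1}$. {\em Invent. Math.}, 95:325--354, 1989.
\bibitem[Coh57]{Coh57} J.~W. Cohen. Basic problems of telephone traffic theory and the influence of repeated calls. {\em Philips Telecommunication Review}, 18:49--100, 1957.
\bibitem[Dad20]{Dad20} H. Daduna. Alternating birth-death processes. arXiv:2004.08816, 2020.
\bibitem[DHRS18]{DHRS18} T. Dreyfus, C. Hardouin, J. Roques, and M.~F. Singer. On the nature of the generating series of walks in the quarter plane. {\em Invent. Math.}, 213:139--203, 2018.
\bibitem[FT97]{FT97} G.~I. Falin and J.~G.~C. Templeton. {\em Retrial Queues}. Chapman and Hall, 1997.
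\bibitem[GR99]{GR99} A. G\'omez-Corral and M.~F. Ramalhoto. The stationary distribution of a Markovian process arising in the theory of multiserver retrial queueing systems. {\em Math. Comput. Modelling}, 30:141--158, 1999.
\bibitem[Han87]{Han87} T. Hanschke. Explicit formulas for the characteristics of the $M/M/2/2$ queue with repeated attempts. {\em J. Appl. Probab.}, 24:486--494, 1987.
\bibitem[HS99]{HS99} P.~A. Hendriks and M.~F. Singer. Solving difference equations in finite terms. {\em J. Symbolic Comput.}, 27:239--259, 1999.
\bibitem[Kat90]{Kat90} N.~M. Katz. {\em Exponential Sums and Differential Equations}. Princeton University Press, 1990.
\bibitem[Pea89]{Pea89} C.~E.~M. Pearce. Extended continued fractions, recurrence relations and two-dimensional Markov processes. {\em Adv. Appl. Probab.}, 21:357--375, 1989.
\bibitem[Phu19]{Phu19} T. Phung-Duc. Retrial queueing models: a survey on theory and applications. arXiv:1906.09560, 2019.
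\bibitem[PMKT09]{PMKT09} T. Phung-Duc, H. Masuyama, S. Kasahara, and Y. Takahashi. $M/M/3/3$ and $M/M/4/4$ retrial queues. {\em J. Ind. Manag. Optim.}, 5:431--451, 2009.
\bibitem[PS03]{PS03} M. van der Put and M.~F. Singer. {\em Galois Theory of Linear Differential Equations}. Springer, 2003.
\bibitem[PWZ96]{PWZ96} M. Petkov\v sek, H.~S. Wilf, and D. Zeilberger. $A=B$. A~K Peters, 1996.
\bibitem[Sin85]{Sin85} M.~F. Singer. Solving homogeneous linear differential equations in terms of second order linear differential equations. {\em Amer. J. Math.}, 107:663--696, 1985.
\bibitem[SVW02]{SVW02} A.~J. Sommese, J. Verschelde, and C.~W. Wampler. Symmetric functions applied to decomposing solution sets of polynomial systems. {\em SIAM J. Numer. Anal.}, 40:2026--2046, 2002.
\bibitem[Was65]{Was65} W. Wasow. {\em Asymptotic Expansions for Ordinary Differential Equations}. Interscience, 1965.
\end{thebibliography}

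\end{document}
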